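\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[body={15cm,23cm},top=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\ten}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\U{\mathsf{U}}
\def\rank{\mathrm{rank}}

\begin{document}

\title{Lower bounds for the orthogonalization of rank-one tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\emph{\textbf{Abstract\ } One way to compute a low orthogonal rank approximation is to find $R$ nearly orthogonal rank-one tensors and then orthogonalize them. We prove worst-case limits for every such orthogonalization of real tensors of order $N\geq2$. If the span must be retained, we determine the number of terms needed in every format. It is $\binom{R+N-1}{N}$ when all mode sizes are at least $R$. If the number of terms must be retained, a list that is orthogonal up to $\theta$ can be repaired by a perturbation of size $O(\theta^{1/\eta})$. In format $I\times\cdots\times I$, one can take $\eta=2$ when $R\leq I$. For $R=\lfloor(1+\varepsilon)I\rfloor$, with $0<\varepsilon<1$ fixed and $I$ large, the best $\eta$ lies between $2^{cI^2/\log I}$ and $2^{CI^2}$. For large $R$, we also construct a tensor of format $\lfloor R/2\rfloor\times R\times R$ that is a sum of $R$ unit rank-one tensors orthogonal up to $2^{-2^{cR^2/\log R}}$, yet has distance at least $cR^{-5}$ from every tensor of orthogonal rank at most $R$.}

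\vspace{0.4cm}
\noindent\textbf{Keywords\ } orthogonal tensor decomposition, orthogonalization, error bound, \L{}ojasiewicz exponent, augmented Lagrangian method

\vspace{0.4cm}
\noindent\textbf{Mathematics Subject Classifications (2020)\ } 15A69, 14P10, 65F25, 90C26

\section{Introduction}

An orthogonal decomposition \cite{kolda} of $\ten A\in\R^{I_1\times\cdots\times I_N}$ is an expression
$$
\ten A=\sum_{r=1}^R\sigma_r\,\ten U_r,\qquad \ten U_r=\mat u_r^{(1)}\otimes\cdots\otimes\mat u_r^{(N)},
$$
with unit vectors $\mat u_r^{(n)}$ and pairwise orthogonal $\ten U_r$. The least possible $R$ is the orthogonal rank $\rank_\bot(\ten A)$. Zeng \cite{zeng} proved that this rank is lower semicontinuous, so that best approximations of orthogonal rank at most $R$ exist, and he proposed a method in two stages to compute them. The first stage is an augmented Lagrangian iteration. It stops at a list $\U=(\ten U_1,\ldots,\ten U_R)$ for which
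\begin{equation}\label{theta}
\theta(\U):=\max_{r\neq s}\ \min_n\ \bigl|\ip{\mat u_r^{(n)}}{\mat u_s^{(n)}}\bigr|
\end{equation}
is below a tolerance. The second stage replaces $\U$ by an orthonormal list of rank-one tensors and projects $\ten A$ onto its span.

For vectors, the second stage would be harmless. The Gram--Schmidt process retains the span, adds no terms, and moves a nearly orthonormal list by $O(\theta)$. For $N\geq2$, two questions arise, whatever procedure is used. How many terms are needed to retain the span? If only $R$ terms are allowed, how small must $\theta$ be to guarantee that an orthonormal list is nearby?

Work related to the first question has mostly concerned a single tensor. Splitting it into fibers gives $\rank_\bot(\ten A)\leq I_1\cdots I_{N-1}$ \cite{li}. Recursive SVDs also produce an orthogonal decomposition \cite{batselier}, and in \cite{zeng} the sizes in the fiber bound are replaced by the $n$-ranks. For lower bounds we use an idea from quantum information theory: the projector complementary to an orthogonal list of rank-one tensors has positive partial transposes \cite{bennett}, and partial conjugation restricts the kernels of such operators \cite{kraus}. Johnston \cite{johnston}, for $N=2$, and Johnston, Lovitz and Puzzuoli \cite{jlp} showed that no nonzero positive semidefinite operator with positive partial transposes annihilates a whole curve of Vandermonde product vectors. This implies the case $R>\sum_n(I_n-1)$ of Theorem \ref{span} below. We obtain the other cases by replacing the curve with a finite jet.

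The second question asks for an error bound. Effective \L{}ojasiewicz inequalities \cite{kurdyka} give a H\"older exponent that is exponentially small in the number of scalar unknowns, and repeated squaring shows that this is unavoidable for general quadratic systems. Geometric realizations of repeated squaring, such as \cite{gps}, spend at least one new point on each squaring. With $R$ vectors, that approach stops at exponents $2^{-\Theta(R)}$. The same scale appears in positive semidefinite completion of $R\times R$ matrices. There the error bound has exponent $2^{-d}$, where $d\leq R$ is the singularity degree \cite{sturm}, and $d$ can grow linearly with $R$ \cite{tanigawa}. We know of no earlier lower bound for the orthogonalization problem itself.

This paper answers the first question exactly. When all $I_n\geq R$, the worst case needs $\binom{R+N-1}{N}$ terms, and lists with arbitrarily small $\theta$ can need at least $(R/N)^N$ terms. Our main result, Theorem \ref{main}, concerns the second question. For $192\leq I\leq R/2$, we carry out on the order of $RI/\log I$ successive squarings using only orthogonality relations among $R$ vectors in $\R^I$. Thus almost every unknown, up to a logarithmic factor, can double the order of contact. In the formats of Corollary \ref{exponent}, this determines the logarithm of the optimal exponent within a factor $O(\log I)$. When $N\geq3$ and $I_2,I_3\geq R$, the example also excludes every other orthogonal decomposition with $R$ terms near the sum of the list.

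Section \ref{sec2} collects definitions and tools. Sections \ref{sec3} and \ref{sec4} treat the two questions in turn, and Section \ref{sec5} states what remains open.

\subsection*{Notation}

Vectors and matrices are in bold type, and tensors are in calligraphic type. All are real unless stated otherwise. Inner products and norms of tensors are the Euclidean ones, and $\|\cdot\|_2$ is the spectral norm of a matrix. The standard basis vectors are $\mat e_i$, and $\mat f(i)$ is the $i$th entry of $\mat f$.

\section{Preliminaries}\label{sec2}

\subsection{Lists of rank-one tensors}

A \emph{list} always means a finite sequence of unit rank-one tensors of a common format, written with unit factors. For a list $\U$, let $m_\bot(\U)$ be the least length of an orthonormal list whose span contains every member of $\U$.

If $\U$ has length $R$, where $2\leq R\leq I_1\cdots I_N$, put
$$
\delta(\U):=\min\Bigl\{\max_r\|\ten U_r-\ten V_r\| : (\ten V_1,\ldots,\ten V_R)\text{ is an orthonormal list}\Bigr\}.
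$$
The \emph{orthogonalization exponent} $\eta=\eta(R;I_1,\ldots,I_N)$ is the infimum of the numbers $p>0$ for which there is a constant $C$ with
$$
\delta(\U)\leq C\,\theta(\U)^{1/p}\quad\text{for all lists $\U$ of length $R$ in this format.}
$$
The constant $C$ may depend on $p$, $R$ and the format.

\subsection{Partial conjugation}

The next lemma is a form of the observations in \cite{bennett,kraus} mentioned above.

\begin{lemma}\label{conj}
Let $\mat Q$ be the orthogonal projector onto the orthogonal complement of an orthonormal list, extended linearly to complex tensors. For complex vectors $\mat x_1,\ldots,\mat x_N$, the norm $\|\mat Q(\mat x_1\otimes\cdots\otimes\mat x_N)\|$ is unchanged when any one $\mat x_n$ is conjugated.
\end{lemma}
\begin{proof}
If the list has factors $\mat v_s^{(n)}$, the squared norm equals
$\prod_n\|\mat x_n\|^2-\sum_s\prod_n|\ip{\mat v_s^{(n)}}{\mat x_n}|^2$. The claim follows because the $\mat v_s^{(n)}$ are real.
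\end{proof}

\subsection{Two known results}

\begin{proposition}[\cite{kurdyka}]\label{loj}
Let $F:\R^n\to\R^m$ be a polynomial map of degree $d$. Each zero of $F$ has a neighborhood on which $\|F(\mat x)\|\geq c\,\mathrm{dist}(\mat x,F^{-1}(\mat 0))^{d(6d-3)^{n-1}}$ for some $c>0$.
\end{proposition}

\begin{proposition}[Bene\v{s} network; see {\cite[Section 3.2]{leighton}}]\label{benes}
Let $k=2^q$ with $q\geq1$. There is a graph with $2q+1$ layers of $k$ vertices and $4qk$ edges, all between consecutive layers, that has the following property. Any matching of some vertices of the first layer (inputs) with vertices of the last layer (outputs) is realized by vertex-disjoint paths, each meeting every layer once.
\end{proposition}

\section{Orthogonalization that retains the span}\label{sec3}

In this section coordinates are numbered from $0$. Define
$$
\kappa(R;I_1,\ldots,I_N):=\#\bigl\{(i_1,\ldots,i_N)\in\Z^N: 0\leq i_n<I_n,\ i_1+\cdots+i_N<R\bigr\}.
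$$
Given $1\leq D_n\leq I_n$ and nonzero real weights $w_{n,i}$, consider the curve
\begin{equation}\label{curve}
\ten P(z)=\mat p_1(z)\otimes\cdots\otimes\mat p_N(z),\qquad \mat p_n(z)=\sum_{i=0}^{D_n-1}w_{n,i}\,z^i\,\mat e_i.
\end{equation}

\begin{lemma}\label{jet}
If the span of an orthonormal list contains the derivatives $\ten P^{(j)}(0)$ for $0\leq j<R$, then the list has at least $\kappa(R;D_1,\ldots,D_N)$ members.
\end{lemma}
\begin{proof}
Let $\mat Q$ be as in Lemma \ref{conj}. We prove by induction on $n$ that, for all $i_1<D_1,\ldots,i_n<D_n$,
\begin{equation}\label{ind}
\mat Q\bigl(\mat e_{i_1}\otimes\cdots\otimes\mat e_{i_n}\otimes\mat p_{n+1}(z)\otimes\cdots\otimes\mat p_N(z)\bigr)=O\bigl(|z|^{R-i_1-\cdots-i_n}\bigr)
\end{equation}
as $z\to0$ in $\mathbb C$. The case $n=0$ is the hypothesis.

Assume (\ref{ind}) for some $n<N$ and write $d=R-i_1-\cdots-i_n$. By Lemma \ref{conj}, we may replace $\mat p_{n+1}(z)$ by $\mat p_{n+1}(\bar z)$. This gives
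$$
\sum_i w_{n+1,i}\,\bar z^{\,i}\,\ten F_i(z)=O(|z|^d),
$$
where the polynomial $\ten F_i(z)$ is the left side of (\ref{ind}) with $\mat e_i$ in place of $\mat p_{n+1}(z)$. The functions $\bar z^{\,i}z^j$ are linearly independent, so their coefficients vanish when $i+j<d$. Hence $\ten F_i(z)=O(|z|^{d-i})$, which completes the induction.

For $n=N$ the left side of (\ref{ind}) is constant. It therefore vanishes when $i_1+\cdots+i_N<R$, and the span contains all the corresponding basis tensors.
\end{proof}

\begin{theorem}\label{span}
The maximum of $m_\bot(\U)$ over lists of length $R$ in $\R^{I_1\times\cdots\times I_N}$ is $\kappa(R;I_1,\ldots,I_N)$. It is attained on a nonempty open set of lists. If all $I_n\geq R$, it equals $\binom{R+N-1}{N}$.
\end{theorem}
\begin{proof}
We prove the upper bound by induction on $N$. For $N=1$ it reads $m_\bot(\U)\leq\min\{R,I_1\}$. For $N>1$, write $\ten U_r=\mat u_r\otimes\ten W_r$. A QR factorization gives an orthonormal basis $\mat q_0,\ldots,\mat q_{I_1-1}$ with $\ip{\mat q_i}{\mat u_r}=0$ for $1\leq r\leq i$. For each $i<\min\{R,I_1\}$, take an orthonormal list of at most $\kappa(R-i;I_2,\ldots,I_N)$ tensors whose span contains $\ten W_{i+1},\ldots,\ten W_R$, and attach $\mat q_i$ to each as first factor. Together these form an orthonormal list of length at most $\kappa(R;I_1,\ldots,I_N)$. Its span contains every $\ten U_r=\sum_{i<r}\ip{\mat q_i}{\mat u_r}\,\mat q_i\otimes\ten W_r$.

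For the lower bound, take $D_n=I_n$ and all weights equal to $1$ in (\ref{curve}). Let $\U_\epsilon$ consist of the normalizations of $\ten P(0),\ten P(\epsilon),\ldots,\ten P((R-1)\epsilon)$. Orthonormal lists of a given length form a compact set. Along some sequence $\epsilon\to0$, therefore, $m_\bot(\U_\epsilon)$ has a constant value $m$ and the optimal orthonormal lists converge. For $j<R$, their spans contain the differences
$$
\epsilon^{-j}\sum_{r=0}^j(-1)^{j-r}\binom jr\ten P(r\epsilon),
$$
which tend to $\ten P^{(j)}(0)$. The projectors onto these spans converge to the projector of the limit list, so Lemma \ref{jet} applies to that list. It gives $m\geq\kappa(R;I_1,\ldots,I_N)$.

The same compactness argument, used in \cite{zeng} for orthogonal rank, shows that $m_\bot$ is lower semicontinuous. Hence its maximizers form an open set.
\end{proof}

The lists $\U_\epsilon$ consist of nearly parallel tensors. For fixed $N$, the growth $R^N$ persists for the nearly orthogonal lists that the second stage of \cite{zeng} is meant to handle.

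\begin{proposition}\label{near}
Let $R\geq2$, $1\leq D_n\leq I_n$ and $\sum_n(D_n-1)=R-1$. There are lists $\U$ of length $R$ with $\theta(\U)$ arbitrarily small and $m_\bot(\U)\geq D_1\cdots D_N$. If all $I_n\geq R$, the $D_n$ can be chosen so that this product is at least $(R/N)^N$.
\end{proposition}
\begin{proof}
Partition $\{1,\ldots,R-1\}$ into sets $S_n$ of sizes $D_n-1$, and let $M>1$. Put $w_{n,0}=1$ and $w_{n,i}=M^{1-2s}w_{n,i-1}$, where $s$ is the $i$th smallest element of $S_n$. Let $\U$ consist of the normalizations of $\ten P(M^{2r})$, $0\leq r<R$.

The ratio of entries $i$ and $i-1$ of $\mat p_n(M^{2r})$ is $M^{2(r-s)+1}$. As $M\to\infty$, the normalized vector therefore tends to the basis vector with index $|S_n\cap\{1,\ldots,r\}|$. These indices sum to $r$, so any two members of $\U$ have different limits in some mode. Thus $\theta(\U)\to0$.

The polynomial $\ten P$ has degree $R-1$, so the span of $\U$ contains all its coefficients. Lemma \ref{jet} gives $m_\bot(\U)\geq D_1\cdots D_N$. For the last claim, take the $D_n$ as equal as possible.
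\end{proof}

Let $\rank_\bot'(\ten A)$ be the least number of terms in a decomposition of $\ten A$ into rank-one tensors, any two of which are orthogonal in some mode $n<N$. The mode may depend on the pair. The decompositions into mode-$N$ fibers used in \cite{li,zeng} are of this kind. We obtain the best rank-dependent bound for this class.

\begin{corollary}\label{rankcor}
Let $N\geq2$, and let $\ten A$ have tensor rank at most $R$ and $n$-ranks $r_n$. Then
$$
\rank_\bot(\ten A)\leq\rank'_\bot(\ten A)\leq\kappa(R;r_1,\ldots,r_{N-1})\leq\min\Bigl\{r_1\cdots r_{N-1},\binom{R+N-2}{N-1}\Bigr\}.
$$
If $I_N\geq R$, some tensor of rank at most $R$ has $\rank'_\bot(\ten A)=\kappa(R;I_1,\ldots,I_{N-1})$.
\end{corollary}
\begin{proof}
The number $\rank'_\bot(\ten A)$ is the least length of an orthonormal list of order $N-1$ whose span contains the slices $\ten A(:,\ldots,:,i)$. Write $\ten A=\sum_r\ten U_r\otimes\mat c_r$ with at most $R$ terms. After projection, the mode-$n$ factors lie in a space of dimension $r_n$. The upper bound now follows from Theorem \ref{span}. For equality, take a maximizing list and linearly independent $\mat c_r$.
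\end{proof}

\section{Orthogonalization that retains the number of terms}\label{sec4}

\subsection{Upper bounds}

\begin{proposition}\label{upper}
Let $2\leq R\leq I_1\cdots I_N$.
\begin{enumerate}
\item[(a)] If all $I_n\geq R$, then $\delta(\U)\leq N\sqrt{2R\,\theta(\U)}$ for every list of length $R$. In particular, $\eta\leq2$.
\item[(b)] Otherwise $\eta\leq9^{RI}$, where $I$ is the largest mode size that is smaller than $R$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $\theta=\theta(\U)$. Assign each pair $r\neq s$ to a mode that attains the minimum in (\ref{theta}). In each mode we look for nearby unit vectors that make the assigned pairs orthogonal. A rank-one tensor then moves by at most the sum of the displacements of its factors.

Suppose $I_n\geq R$. Write the factor matrix as $\mat O\mat G^{1/2}$, where $\mat G$ is its Gram matrix and $\mat O$ has orthonormal columns. Obtain $\mat G'$ from $\mat G$ by setting the assigned entries to zero and adding $R\theta\,\mat I$. The deleted part has spectral norm at most $R\theta$, so
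$$
\mat G\preceq\mat G'\preceq\mat G+2R\theta\,\mat I\preceq\bigl(\mat G^{1/2}+\sqrt{2R\theta}\,\mat I\bigr)^2.
$$
The square root is operator monotone, and hence $\|(\mat G')^{1/2}-\mat G^{1/2}\|_2\leq\sqrt{2R\theta}$. The columns of $\mat O(\mat G')^{1/2}$ satisfy the assigned relations and have norm at least $1$. Normalizing them is a projection onto the unit ball, so it does not increase their distances from the old factors. This proves (a).

Suppose $I_n<R$. Let $F$ be the quadratic map on $\R^{RI_n}$ whose components are the numbers $\|\mat u_r\|^2-1$ and the assigned inner products. If $F$ has a zero, Proposition \ref{loj} and compactness of the product of spheres give a zero within $C\theta^{1/p}$ of the old factors, where $p=9^{RI}$. If $F$ has no zero, compactness bounds $\theta$ away from $0$ for this assignment, and the trivial bound $\delta\leq2$ suffices. There are finitely many assignments, so (b) follows.
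\end{proof}

\subsection{A system of nearly orthogonal vectors}

For integers $I<R$ with $J:=\min\{I,R-I\}\geq192$, put
\begin{equation}\label{E}
E=E(I,R):=2^{(R-I)J/(1536\log_2J)}.
\end{equation}

Our model is the system $z_{\tau+1}=z_\tau^2$ $(\tau<L)$, $z_L^2=0$. It forces $z_1=0$, but can be satisfied up to $t^{2^L}$ with $z_1=t$. We store the unknowns as entries of vectors and perform each squaring by one inner product. Each vector takes part in many squarings, so an inner product also contains many unwanted products. We arrange the entries so that every unwanted product involves a \emph{later} unknown. The arrangement uses midpoints, and is related to Strassen's degeneration of matrix multiplication to a large diagonal tensor \cite{strassen}. Bene\v{s} networks, shared among the vectors, copy each value to the coordinate where it is needed.

\begin{proposition}\label{vectors}
Suppose $\min\{I,R-I\}\geq192$. There is a graph $G$ on $\{1,\ldots,R\}$, in which $1,\ldots,I$ are pairwise adjacent, with the following property. For each $0<t\leq R^{-3}$ there are unit vectors $\mat a_1,\ldots,\mat a_R\in\R^I$ such that:
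\begin{enumerate}
\item[(i)] $\ip{\mat a_r}{\mat a_s}=0$ on all edges of $G$ but one, and $|\ip{\mat a_r}{\mat a_s}|\leq(2t)^E$ on that edge;
\item[(ii)] no unit vectors $\mat a'_1,\ldots,\mat a'_R\in\R^I$ with $\max_r\|\mat a'_r-\mat a_r\|\leq t/10$ are orthogonal on all edges of $G$;
\item[(iii)] $\sin\angle(\mat a_r,\mat a_s)\geq1/(8R^2)$ for all $r\neq s$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: a walk.} Let $k=2^q$ with $q$ maximal subject to $24qk\leq J$. Then $q\geq2$ and $k>J/(48\log_2J)$. Let $K$ be the largest power of two not exceeding $(R-I)/4$. Then $k$ divides $K$ and $K>(R-I)/8$. Hence $L:=Kk/4$ satisfies $2^L\geq E$.

Define a walk $x_0=0,x_1,\ldots,x_L$ in $\Z/K\Z$ by taking, for $\ell=0,1,\ldots,k/4-1$ in turn, $K$ steps of length $2\ell+1$. We call $\ell$ the \emph{level} of these steps. Odd numbers are invertible modulo $K$, so at each level the walk leaves every point once and enters every point once. When step $\tau$ of level $\ell$ is under discussion, we write
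\begin{equation}\label{step}
x=x_{\tau-1},\qquad y=x+\ell,\qquad x'=x_\tau=x+2\ell+1.
\end{equation}

\emph{Step 2: coordinates and initial vectors.} Name $3k$ of the $I$ coordinates $\alpha_j,\beta_j,\gamma_j$, with subscripts read modulo $k$. Place three copies $B_0,B_1,B_2$ of the network of Proposition \ref{benes} on the set of coordinates. Both $B_0$ and $B_1$ have inputs $\gamma_j$ and outputs $\beta_j$. The network $B_2$ uses the $\alpha_j$ both as inputs and as outputs. The inner vertices of the three networks are distinct new coordinates. Reserve three more coordinates $\omega_0,\omega_1,\omega_2$. In total we have used $6qk+3\leq I$ coordinates.

Start with the vectors
\begin{align*}
&\mat e_i &&\text{for each of the $I$ coordinates } i,\\
&\mat d_{ij}=\mat e_i-\mat e_j &&\text{one for each edge $\{i,j\}$ of the three networks},\\
&\mat f_x=\mat e_{\alpha_x}-\mat e_{\gamma_x}+(x/R)\,\mat e_{\omega_{x\bmod2}} &&\text{for } x=1,\ldots,K,\\
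&\mat h_y=-\mat e_{\beta_y}+(y/R)\,\mat e_{\omega_2} &&\text{for } y=1,\ldots,K.
\end{align*}
Subscripts of $\mat f$ and $\mat h$ are read modulo $K$. There are $I+12qk+2K\leq R$ vectors so far. Add the vectors $\mat e_{\omega_0}+(j/R)\mat e_{\omega_1}$, $j=1,2,\ldots$, until there are $R$. The nonzero entries outside the coordinates $\omega_0,\omega_1,\omega_2$ are called \emph{pivots}.

\emph{Step 3: wires.} For each step $\tau$ we select a sequence $W_\tau$ of entries, called its \emph{wire}. In the notation (\ref{step}), it consists of the following, in order:
\begin{enumerate}
\item[(W1)] the entries of $\mat f_x$ along a path in $B_{x\bmod2}$ from $\gamma_{x_{\tau-2}}$ to $\beta_y$ (for $\tau=1$, only the entry $\mat f_x(\beta_y)$);
\item[(W2)] the entries of $\mat h_y$ along a path in $B_2$ from $\alpha_x$ to $\alpha_{x'}$;
\item[(W3)] the entry $\mat f_{x'}(\beta_y)$.
\end{enumerate}

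We check that the wires can be chosen disjoint from each other and from the pivots. Fix a vector $\mat f_x$. Its paths end at the coordinates $\beta_{x+\ell}$, and its entries of type (W3) are at $\beta_{x-\ell-1}$. For $0\leq\ell<k/4$ these coordinates are all distinct. Its paths start at coordinates $\gamma_{x-2\ell'-1}$, where $\ell'$ is the level of the preceding step. Different steps entering $x$ have different levels, so these coordinates are distinct. By parity they differ from $\gamma_x$. Next fix $\mat h_y$. Its paths have the distinct endpoints $\alpha_{y-\ell}$ and $\alpha_{y+\ell+1}$, $0\leq\ell<k/4$. Proposition \ref{benes}, applied separately to each vector, now supplies disjoint paths.

Give every entry of $W_\tau$ the value $z_\tau$, to be chosen below. We keep the names $\mat f_x,\mat h_y$ for the modified vectors. The \emph{support} of a vector will mean the positions of its initial nonzero entries and of its wire entries.

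\emph{Step 4: the graph.} The vertices of $G$ are the $R$ vectors, with the $\mat e_i$ first. The edges are as follows:
\begin{enumerate}
\item[(G1)] $\mat e_i$ is joined to every vector whose support omits $i$;
\item[(G2)] $\mat d_{ij}$ is joined to every $\mat f_x$ or $\mat h_y$ that has a path using the edge $\{i,j\}$;
\item[(G3)] for each step, $\mat f_x$, $\mat h_y$ and $\mat f_{x'}$ are joined in a triangle.
\end{enumerate}

Fix a step $\tau$ of level $\ell$. The supports of $\mat f_x$ and $\mat h_y$ meet in $\{\alpha_x,\beta_y\}$, and those of $\mat f_{x'}$ and $\mat h_y$ meet in $\{\alpha_{x'},\beta_y\}$. Thus each of these two edges, and each edge of type (G2), has an inner product of the form
\begin{equation}\label{link}
\pi\xi+\pi'\xi',
\end{equation}
where $\xi,\xi'$ are consecutive entries of one wire and $\pi,\pi'$ are pivots of opposite signs. Every two consecutive entries of a wire occur in such an expression.

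It remains to compute $\ip{\mat f_x}{\mat f_{x'}}$. Since $x$ and $x'$ have opposite parities, the two supports can meet only in coordinates of type $\gamma$ or $\beta$.

The $\gamma$-support of $\mat f_x$ consists of $\gamma_x$ and coordinates $\gamma_{x-2\ell'-1}$, and similarly for $\mat f_{x'}$. By parity, a common coordinate must be $\gamma_x$ or $\gamma_{x'}$. The second is impossible, because $0<2\ell+2\ell'+2<k$. The first is common exactly when $\tau<L$, and then $\mat f_{x'}(\gamma_x)$ is the first entry of $W_{\tau+1}$.

The $\beta$-support of $\mat f_x$ consists of $\beta_{x+j}$ for $-k/4\leq j<k/4$. The entry at $\beta_{x+j}$ belongs to the wire of a step of level $|j+\frac12|-\frac12$. Suppose $\beta_{x+j}=\beta_{x'+j'}$ is common to both supports. Then $j-j'\equiv2\ell+1\pmod k$. Both sides are smaller than $k/2$ in absolute value, so
$$
\bigl(j+\tfrac12\bigr)-\bigl(j'+\tfrac12\bigr)=2\bigl(\ell+\tfrac12\bigr).
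$$
If neither entry has level above $\ell$, this forces $j=\ell$ and $j'=-\ell-1$. The coordinate is then $\beta_y$, and both entries belong to $W_\tau$. We conclude that
\begin{equation}\label{key}
\ip{\mat f_x}{\mat f_{x'}}=\mat f_x(\beta_y)\,\mat f_{x'}(\beta_y)+\bigl(\text{products containing an entry of some $W_\sigma$, $\sigma>\tau$}\bigr).
\end{equation}
With our values, this equals $z_\tau^2+p_\tau(z)-z_{\tau+1}$ for $\tau<L$, where $p_\tau$ is a sum of at most $k$ products $z_\rho z_\sigma$ with $\sigma>\tau$. For $\tau=L$ it equals $z_L^2$.

\emph{Step 5: proof of (i).} Put $\zeta_\tau=\frac12(2t)^{2^{\tau-1}}$, so that $\zeta_1=t$ and $\zeta_{\tau+1}=2\zeta_\tau^2$. Consider the box given by $z_1=t$ and $0\leq z_\tau\leq\zeta_\tau$. On this box,
$$
0\leq z_\tau^2+p_\tau(z)\leq\tfrac12\zeta_{\tau+1}+kt\,\zeta_{\tau+1}\leq\zeta_{\tau+1}.
$$
By Brouwer's fixed point theorem, the box contains a point with $z_{\tau+1}=z_\tau^2+p_\tau(z)$ for all $\tau<L$. Fix this point. All inner products on edges of $G$ now vanish, except one that equals $z_L^2\leq(2t)^{2^L}\leq(2t)^E$. Every vector has squared norm between $1$ and $3+Rt^2\leq4$. Let $\mat a_1,\ldots,\mat a_R$ be the normalized vectors. Then (i) holds.

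\emph{Step 6: proof of (ii).} Suppose that such vectors $\mat a'_r$ exist. By (G1), the first $I$ of them form an orthonormal basis of $\R^I$. Express all the $\mat a'_r$ in this basis. By (G1) again, each vanishes outside the support of the corresponding original vector. The forms (\ref{link}) and (\ref{key}) depend only on the supports, so they remain valid for the new entries.

Each new entry $\ip{\mat a'_r}{\mat a'_i}$ differs from $\ip{\mat a_r}{\mat a_i}$ by at most $t/5$. In the $\mat a_r$, the pivots have absolute value at least $1/2$ and the entries of $W_1$ are at least $t/2$. All these entries therefore stay nonzero. Since each expression (\ref{link}) vanishes, every wire consists either entirely of zeros or entirely of nonzero entries. Let $W_\tau$ be the last nonzero wire. In (\ref{key}) the first product is nonzero and all the others vanish. This contradicts orthogonality on (G3).

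\emph{Step 7: proof of (iii).} The initial vectors of Step 2 are pairwise nonparallel, and their entries lie in $R^{-1}\Z\cap[-1,1]$. Any two of them therefore have a $2\times2$ minor of absolute value at least $R^{-2}$. Filling in the wires changes this minor by at most $4t\leq R^{-2}/2$. Dividing by the two norms gives (iii).
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{main}
Let $N\geq2$, $\min\{I_1,R-I_1\}\geq192$ and $0<t\leq R^{-3}$. Let $E=E(I_1,R)$ be given by (\ref{E}).
\begin{enumerate}
\item[(a)] If $I_1+I_2>R$, there is a list $\U$ of length $R$ in $\R^{I_1\times\cdots\times I_N}$, with only one nonorthogonal pair, such that
$$
\theta(\U)\leq(2t)^E\qquad\text{and}\qquad\delta(\U)>t/10.
$$
\item[(b)] If $N\geq3$ and $I_2,I_3\geq R$, the list can be chosen so that, in addition, $\ten A=\sum_r\ten U_r$ satisfies
$$
\|\ten A-\ten B\|>\frac{t}{1200R^2}\qquad\text{whenever }\rank_\bot(\ten B)\leq R.
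$$
\end{enumerate}
\end{theorem}
\begin{proof}
Take $G$ and $\mat a_r$ from Proposition \ref{vectors} with $I=I_1$. Suppose that $\ten C_1,\ldots,\ten C_R$ are unit rank-one tensors of format $I_2\times\cdots\times I_N$ such that, for $r\neq s$,
\begin{equation}\label{pattern}
\ip{\ten C_r}{\ten C_s}\geq\frac1{4R^2}\ \text{ on edges of $G$},\qquad\ip{\ten C_r}{\ten C_s}=0\ \text{ otherwise}.
\end{equation}
Put $\ten U_r=\mat a_r\otimes\ten C_r$. By Proposition \ref{vectors}(i), all pairs but one are orthogonal and $\theta(\U)\leq(2t)^E$.

Suppose that an orthonormal list $\ten V_r=\mat a'_r\otimes\ten C'_r$ satisfies $\|\ten V_r-\ten U_r\|\leq t/10$ for all $r$. Choose signs so that $\ip{\mat a_r}{\mat a'_r}$ and $\ip{\ten C_r}{\ten C'_r}$ are positive. Each is then at least their product $\ip{\ten U_r}{\ten V_r}$. Hence $\|\mat a'_r-\mat a_r\|$ and $\|\ten C'_r-\ten C_r\|$ are at most $t/10$. On every edge we have $\ip{\ten C'_r}{\ten C'_s}\geq1/(4R^2)-t/5>0$, and so $\ip{\mat a'_r}{\mat a'_s}=0$. This contradicts Proposition \ref{vectors}(ii). Thus $\delta(\U)>t/10$.

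To arrange (\ref{pattern}), let $\mat M$ be the adjacency matrix of $G$. The matrix $\mat I+\mat M/(2R)$ has its eigenvalues in $[\frac12,\frac32]$, so it is the Gram matrix of unit vectors $\mat b_1,\ldots,\mat b_R\in\R^R$.

(a) Let $S$ be the span of $\mat b_{I+1},\ldots,\mat b_R$, and fix a unit vector $\mat n\perp S$. For $r\leq I$, the projection $\mat g_r$ of $\mat b_r$ onto $S$ satisfies
$$
\|\mat g_r\|^2\leq2\sum_{s>I}\ip{\mat b_r}{\mat b_s}^2\leq\frac1{2R}.
$$
Put $\mat c_r=\mat g_r+(1-\|\mat g_r\|^2)^{1/2}\mat n$ for $r\leq I$, and $\mat c_r=\mat b_r$ for $r>I$. Only the inner products among the first $I$ vectors have changed. These pairs are edges, and their inner products are now at least $1-1/R$. The $\mat c_r$ lie in a space of dimension $R-I+1\leq I_2$. Using them in mode $2$, and a fixed unit vector in each later mode, gives (\ref{pattern}).

(b) Use $\mat b_r$ in modes $2$ and $3$, and a fixed unit vector in each later mode. Then (\ref{pattern}) holds. We treat modes $3,\ldots,N$ as a single mode, so that $\ten A=\sum_r\mat a_r\otimes\mat b_r\otimes\mat b_r$. For any vectors $\mat m_r$, the eigenvalue bounds give
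\begin{equation}\label{riesz}
\frac12\sum_r\|\mat m_r\|^2\leq\Bigl\|\sum_r\mat m_r\otimes\mat b_r\Bigr\|^2\leq\frac32\sum_r\|\mat m_r\|^2.
\end{equation}
Suppose that $\ten B=\sum_{s=1}^m\sigma_s\,\mat x_s\otimes\mat y_s\otimes\mat z_s$ is an orthogonal decomposition with unit factors, that $m\leq R$, and that $\epsilon:=\|\ten A-\ten B\|\leq t/(1200R^2)$. We show that its terms are close to the $\ten U_r$.

Let $X$ be the span of the $\mat a_r\otimes\mat b_r$, which has dimension $R$, and let $Y$ be the span of the $\mat x_s\otimes\mat y_s$. A unit element $\sum_r\lambda_r\mat a_r\otimes\mat b_r$ of $X$ has $\sum_r\lambda_r^2\leq2$. It is the contraction of $\ten A$ in mode $3$ with a vector $\mat w$ satisfying $\ip{\mat w}{\mat b_r}=\lambda_r$, and we can choose $\|\mat w\|\leq2$. Contracting $\ten B$ with $\mat w$ shows that this element is within $2\epsilon<1$ of $Y$. Hence $m=\dim Y=R$. The gap between subspaces of equal dimension is symmetric, so every unit element of $Y$ is within $2\epsilon$ of $X$.

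Fix $s$ and omit it from the notation. There are numbers $\lambda_r$ with
$$
\Bigl\|\mat x\otimes\mat y-\sum_r\lambda_r\,\mat a_r\otimes\mat b_r\Bigr\|\leq2\epsilon.
$$
Project mode $1$ onto $\mat x^\perp$ and apply (\ref{riesz}) to get
$$
\sum_r\lambda_r^2\sin^2\angle(\mat x,\mat a_r)\leq8\epsilon^2.
$$
Let $r_0$ minimize $\sin\angle(\mat x,\mat a_r)$. The sine of the angle is a metric on lines, so Proposition \ref{vectors}(iii) gives $\sin\angle(\mat x,\mat a_r)\geq1/(16R^2)$ for $r\neq r_0$. Thus $\sum_{r\neq r_0}\lambda_r^2\leq2048R^4\epsilon^2$, and (\ref{riesz}) yields
$$
\sin\angle(\mat x\otimes\mat y,\ \mat a_{r_0}\otimes\mat b_{r_0})\leq2\epsilon+\sqrt{3072}\,R^2\epsilon\leq\rho:=60R^2\epsilon.
$$
The index $r_0$ depends only on $\mat x$. Exchanging modes $2$ and $3$ therefore gives the same bound for $\mat x\otimes\mat z$. It follows that
$$
\ip{\mat x\otimes\mat y\otimes\mat z}{\ten U_{r_0}}^2\geq(1-\rho^2)^2\geq1-2\rho^2.
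$$
So, up to sign, $\mat x\otimes\mat y\otimes\mat z$ is within $2\rho\leq t/10$ of $\ten U_{r_0}$. Different terms of $\ten B$ are orthogonal and hence give different indices $r_0$. After reordering them we obtain $\delta(\U)\leq t/10$, a contradiction.
\end{proof}

\begin{corollary}\label{exponent}
Let $N\geq2$.
\begin{enumerate}
\item[(a)] In format $I\times\cdots\times I$, we have $\eta\leq2$ for $2\leq R\leq I$, whereas for $I+192\leq R<2I$,
$$
\frac{(R-I)^2}{1536\log_2(R-I)}\leq\log_2\eta\leq4RI.
$$
\item[(b)] If $192\leq I_1\leq R/2$ and $I_n\geq R$ for all $n\geq2$, then
$$
\frac{RI_1}{3072\log_2I_1}\leq\log_2\eta\leq4RI_1.
$$
\end{enumerate}
\end{corollary}
\begin{proof}
If $\delta\leq C\theta^{1/p}$ for all lists, Theorem \ref{main}(a) gives $t/10\leq C(2t)^{E/p}$ for all small $t$. Hence $p\geq E$, and so $\eta\geq E$. The upper bounds come from Proposition \ref{upper}.
\end{proof}

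\subsection{A consequence for the augmented Lagrangian method}

For tensors $\ten T_1,\ldots,\ten T_R$ of rank at most one, the subproblems in \cite{zeng} minimize
$$
\mathscr L=\mathscr F+\sum_{r<s}\Bigl(\lambda_{rs}\ip{\ten T_r}{\ten T_s}+\frac{c_{rs}}2\ip{\ten T_r}{\ten T_s}^2\Bigr),\qquad\mathscr F=\frac12\Bigl\|\ten A-\sum_r\ten T_r\Bigr\|^2.
$$

\begin{corollary}\label{alm}
Let $R\geq384$ and $E=E(\lfloor R/2\rfloor,R)=2^{\Theta(R^2/\log R)}$. There is a tensor $\ten A\in\R^{\lfloor R/2\rfloor\times R\times R}$ with the following properties.
\begin{enumerate}
\item[(a)] It is the sum of a list of length $R$ with $\theta\leq R^{-2E}$.
\item[(b)] Its distance from the tensors of orthogonal rank at most $R$ is at least $R^{-5}/1200$. In particular, $\mathscr F>R^{-13}$ whenever the $\ten T_r$ are pairwise orthogonal.
\item[(c)] If $|\lambda_{rs}|\leq R^E$ and $0<c_{rs}\leq R^E$ for all $r<s$, then $\inf\mathscr L\leq2R^{-E}$.
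\end{enumerate}
\end{corollary}
\begin{proof}
Parts (a) and (b) follow from Theorem \ref{main}(b) with $t=R^{-3}$. For (c), evaluate $\mathscr L$ at $\ten T_r=\ten U_r$. There $\mathscr F=0$, and the only nonzero inner product has absolute value at most $R^{-2E}$.
\end{proof}

For large $R$, the optimal value of the subproblem therefore cannot reach half of the constrained optimum until some multiplier or penalty parameter has $2^{\Omega(R^2/\log R)}$ digits.

\section{Conclusion}\label{sec5}

Retaining the span of $R$ rank-one tensors takes exactly $\kappa(R;I_1,\ldots,I_N)$ orthogonal terms in the worst case. Retaining their number is possible with an error of order $\sqrt\theta$ when every mode size is at least $R$, as it is in all the experiments of \cite{zeng}. In format $I\times\cdots\times I$ with $R=\lfloor(1+\varepsilon)I\rfloor$ and $0<\varepsilon<1$ fixed, the best exponent falls to $2^{-I^{2-o(1)}}$, and no choice of procedure can improve it. These are worst-case statements, and our constants make the second bound informative only for large $R$.

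Two questions remain open. First, the logarithmic gap in Corollary \ref{exponent} comes from the size of the Bene\v{s} networks, and we do not know whether it can be closed. Second, Corollary \ref{rankcor} is sharp when one mode is not used for orthogonality. We have not determined the largest unrestricted orthogonal rank of a tensor of rank $R$.

\end{document}
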